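# Closed-Form System-Wide Coordination of Automated Vehicles on a Common Horizon, with Conditions for Exact Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the total control energy of $N$ connected and automated vehicles (CAVs) that share a lane and a planning horizon, subject to rear-end constraints of constant-spacing or Newell type. The terminal speeds are either free, with both speed limits enforced, or equal to a common value, with a speed limit enforced only if it equals that value. We construct a safe plan in closed form by smoothing the motion of $N$ perfectly inelastic particles. If the schedule assigns minimum final spacing to CAVs whose particles merge, the plan is the exact system-wide optimum and takes $O(N\log N)$ arithmetic operations to compute. For every other strictly reachable schedule, it is within a factor $2$ of the optimum, and within $4/3$ without speed limits. Control limits are not enforced. For equally weighted CAVs in the exact case, we give an a priori condition under which they hold, with a margin of $\frac83\ln N+O(1)$ whose leading coefficient is sharp.

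## 1 Introduction

### 1.1 Motivation

Analytical frameworks for coordinating CAVs usually assign each vehicle a crossing time and let it minimize its own energy. The resulting trajectories are explicit, but they need not be optimal for the system. When a fast vehicle approaches a slow one, the cheapest remedy is for both to adjust, and their adjustment may involve their neighbors. The system-wide problem has $N-1$ coupled second-order state constraints, and neither the active constraints nor their order of activation is known in advance.

### 1.2 Literature Review

For one CAV with free terminal speed, Mahbub and Malikopoulos (2021) derived a priori conditions for the activation of the speed and control limits, together with explicit junction points; see also Meng and Cassandras (2022). Tzortzoglou et al. (2026) completed this classification and named large-scale coordination as future work.

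Rear-end constraints have been treated analytically for a follower whose leader has already been planned; see Malikopoulos and Zhao (2019) and Zhang and Cassandras (2019). Joshi et al. (2023) obtained jointly optimal trajectories for a different objective, under which sequential planning is already optimal. For squared acceleration, Kamm et al. (2026) characterized the jointly optimal rest-to-rest motion of two robots in dimension at least two.

### 1.3 Objectives and Contributions of the Paper

Our starting point is Lemma 6 of Mahbub and Malikopoulos (2021). A CAV with initial speed $v$ that must cover a distance $L$ in time $T$, and activates only the upper speed limit, reaches that limit at
$$\tau=3\,\frac{v_{\max}T-L}{v_{\max}-v}.\tag{1}$$
This is three times the instant at which a particle moving at speed $v$ meets the line $L-v_{\max}(T-s)$. We show that (1) is the one-particle case of a law for any number of vehicles.

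For a common horizon, without enforced control limits, and under the assumptions of Section 2, the contributions are:

1. a closed-form system-wide optimum, with active rear-end and speed constraints, for schedules that keep merging particles together (Theorems 1 and 2);
2. guarantees independent of $N$ for all other schedules (Theorem 3), which extend to a whole intersection with a common crossing speed and no speed bounds (Theorem 4);
3. a logarithmic bound on the peak acceleration of the optimum in item 1 for equal weights, which is sharp without speed bounds (Theorem 5); and
4. the exact worst-case loss of sequential planning, a factor $N$, for equally weighted CAVs forming one platoon without speed bounds (Theorem 6).

### 1.4 Comparison With Related Work

To our knowledge, no closed form was known for the joint minimum-energy problem with arbitrarily many vehicles and active rear-end constraints. Our solution requires no guess of an arc sequence and no nonlinear equation. Unlike the single-vehicle results above, it does not cover active control limits.

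Several ingredients are classical. The cubic arc that enters one second-order constraint appears in Bryson et al. (1963). For inelastic, or sticky, particles, see Brenier and Grenier (1998) and Natile and Savaré (2009). The operator in Section 3.1 evaluates the polar form of a cubic; see Ramshaw (1989). The elementary inequality behind the factor $4/3$ is familiar from selfish routing; see Correa et al. (2008). The new element is the exact correspondence between sticky particles and the optimal control problem.

### 1.5 Organization of the Paper

Section 2 formulates the problem, and Section 3 develops the tools. Section 4 gives the solution. Section 5 treats control limits and sequential planning. Section 6 contains an example, and Section 7 concludes.

## 2 Problem Formulation

### 2.1 Modeling Framework

We number the CAVs in a lane $1,\dots,N$ from front to rear. Each is a double integrator with position $P_i$. The rear-end constraint is
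$$P_{i+1}(t+h)\le P_i(t)-\delta,$$
with standstill distance $\delta\ge0$ and time headway $h\ge0$; see Newell (2002). The case $h=0$ is constant spacing. In the coordinates $x_i(t)=P_i(t+(i-1)h)+(i-1)\delta$, the dynamics are $\ddot x_i=u_i$, and the state constraints are
$$x_1(t)\ge\dots\ge x_N(t),\qquad v_{\min}\le\dot x_i(t)\le v_{\max}.\tag{2}$$
We allow $v_{\min}=-\infty$ and $v_{\max}=+\infty$. We call a vector *ordered* if its entries are nonincreasing.

Each CAV has a weight $m_i>0$. We write $a\cdot b=\sum_i m_ia_ib_i$ and $|a|^2=a\cdot a$. For functions, $\langle a,b\rangle=\int_0^Ta\cdot b\,dt$ and $\|a\|^2=\langle a,a\rangle$. For a set $B$ of CAVs, $m_B$ is its total weight, $\mathbf 1_B$ is its indicator vector, and $\bar a_B$ is the weighted mean of $a$ over $B$.

### 2.2 System-Wide Optimal Control Problem

Given a *schedule* $q\in\mathbb R^N$ of terminal positions, the problem is
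$$\min\ J(x)=\tfrac12\|\ddot x\|^2\quad\text{subject to (2) on }[0,T],\quad x(0)=p,\ \dot x(0)=v,\ x(T)=q.\tag{3}$$
We consider two terminal conditions on the speed.

**Case F.** The terminal speeds are free, as in Mahbub and Malikopoulos (2021). Nothing is imposed after $T$.

**Case P.** A common speed is prescribed: $\dot x_i(T)=w$ for all $i$. Cruising at $w$ then preserves rear-end safety after $T$.

A plan $x\in H^2(0,T;\mathbb R^N)$ satisfying these constraints is *admissible*. We denote the optimal value by $J^*(q)$.

**Assumption 1.** All CAVs are planned on the same interval $[0,T]$ in the coordinates (2).

**Assumption 2.** We have $p_1>\dots>p_N$, the schedule $q$ is ordered, $v_{\min}\le v_i\le v_{\max}$, and $v_{\min}T<q_i-p_i<v_{\max}T$.

**Assumption 3.** In Case P, each finite speed bound equals $w$.

The first assumption describes a coordinator that plans, or replans, the CAVs currently in its control zone. For $h>0$, each maneuver starts $h$ after the one ahead. The second says that the initial state is safe and the targets are strictly reachable. The third covers crossing at the speed limit.

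Control limits, and any speed limit omitted in Case P, can be checked exactly on our piecewise cubic plan. If the plan satisfies them, its optimality and approximation guarantees hold with those limits imposed, since extra constraints only remove competitors.

Let $E\subset L^2(0,T)$ consist of the multiples of $T-t$ in Case F, and of all affine functions in Case P. Let $\Pi$ be the orthogonal projection onto $E$, applied componentwise, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Since
$$x(T)=p+Tv+\int_0^T(T-t)u\,dt,\qquad \dot x(T)=v+\int_0^Tu\,dt,$$
a control meets the terminal conditions if and only if $\Pi u=u^0$, where
$$u_i^0(t)=\begin{cases}3(q_i-p_i-Tv_i)(T-t)/T^3,&\text{Case F},\\[2pt] (w-v_i)/T+6\big(q_i-p_i-\tfrac T2(v_i+w)\big)(T-2t)/T^3,&\text{Case P}.\end{cases}$$
Thus $u^0$ is the unconstrained optimal control. Its cost is $J^0(q)=\frac12\|u^0\|^2$.

## 3 Analysis of the Constrained Optimal Control Problem

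### 3.1 Smoothing of Piecewise Affine Motions

For a $C^2$ piecewise cubic function $g$, define
$$Rg(t)=g(t)-\tfrac23t\,\dot g(t)+\tfrac16t^2\ddot g(t).$$
The operator $R$ annihilates $t^2$ and $t^3$, and $Rg(t)=g(t/3)$ for affine $g$. For $t>0$, differentiation on each piece gives
$$\Big(\frac g{t^2}\Big)''=\frac{6\,Rg}{t^4},\qquad\Big(\frac{\dot g}t\Big)''=\frac{6\,(Rg)'}{t^3}.\tag{4}$$

**Lemma 1.** *Let $g$ be $C^2$ and piecewise cubic on $[0,T]$, with $\dot g(T)=0$ or $\ddot g(T)=0$.*

*(i) If $Rg\ge0$ and $g(T)\ge0$, then $g(t)\ge(t/T)^2g(T)$.*

*(ii) If $g(T)=0$ and $Rg=0$ on $[\tau,T]$, where $0<\tau<T$, then $g=0$ on $[\tau,T]$.*

*(iii) If $g(T)=0$ and $Rg$ is nonnegative and nonincreasing, then $\dot g\le0$.*

*Proof.* (i) We have $T\dot g(T)\le\frac32g(T)$. This is immediate if $\dot g(T)=0$, and it follows from $Rg(T)\ge0$ otherwise. By (4), $g/t^2$ is convex. Its slope at $T$ is $(T\dot g(T)-2g(T))/T^3\le0$, so it is nonincreasing.

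(ii) Either terminal condition gives $\dot g(T)=0$. On $[\tau,T]$, the function $g/t^2$ is affine, with zero value and slope at $T$.

(iii) Either terminal condition, together with $Rg(T)\ge0$, gives $\dot g(T)\le0\le\ddot g(T)$. By (4), the $C^1$ function $\dot g/t$ is concave. At $T$ it has nonnegative slope and nonpositive value, so it is nonpositive throughout. ∎

Let $f(s)=p+sv$ be the free motion. Consider any piecewise affine motion
$$Z(s)=f(s)+\sum_k\xi_k(s-s_k)_+,\qquad 0\le s\le T/3,$$
with finitely many speed jumps $\xi_k\in\mathbb R^N$ at times $0<s_k<T/3$, which may coincide. Its *smoothing* is the trajectory $x$ with initial state $(p,v)$ and control
$$u=u^0+\Pi^\perp\zeta,\qquad \zeta=\sum_k\xi_k\psi_{\tau_k},\qquad \tau_k=3s_k,\qquad\psi_\tau(t)=\frac{2(\tau-t)_+}{\tau^2}.\tag{5}$$
The moments $\int_0^T\psi_\tau=1$ and $\int_0^T(T-t)\psi_\tau=T-\tau/3$ give the projection explicitly:
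$$T^3\,\Pi\psi_\tau(t)=\begin{cases}(3T-\tau)(T-t),&\text{Case F},\\ (4T-2\tau)(T-t)-2(T-\tau)t,&\text{Case P}.\end{cases}\tag{6}$$

**Lemma 2.** *The smoothing $x$ of $Z$ is $C^2$ and piecewise cubic. It meets the terminal conditions, has $\ddot x(T)=0$ in Case F, and satisfies*
$$Rx(t)=Z(t/3).\tag{7}$$
*For every $y$ that meets the initial and terminal conditions,*
$$J(y)-J(x)=\tfrac12\|\ddot y-\ddot x\|^2+\sum_k\frac2{\tau_k^2}\,\xi_k\cdot\big(y(\tau_k)-x(\tau_k)\big).\tag{8}$$

*Proof.* The regularity and terminal properties follow from (5). The double integral of $\psi_\tau$ equals $t^2/\tau-t^3/(3\tau^2)$ for $t\le\tau$, and $t-\tau/3$ for $t\ge\tau$. Hence $R$ maps it to $(t-\tau)_+/3$. Since $u-\zeta$ is affine, $R$ annihilates its double integral. This proves (7).

Let $d=y-x$. The components of $u-\zeta$ lie in $E$, and $\Pi\ddot d=0$. Therefore
$$\langle u-\zeta,\ddot d\rangle=0.\tag{9}$$
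Since $d(0)=\dot d(0)=0$, we also have $\int_0^T\psi_\tau\ddot d\,dt=2d(\tau)/\tau^2$. Expanding $J(x+d)$ gives (8). ∎

**Lemma 3.** *The smoothing of $Z$ has cost $J^0(q)+D(Z)$, where*
$$D(Z):=\tfrac12\|\Pi^\perp\zeta\|^2=\frac23\int_0^{T/3}\frac{|Z(s)-f(s)|^2}{s^4}\,ds+\frac{9\chi}{2T^3}\,\big|(Z-f)(T/3)\big|^2,\tag{10}$$
*with $\chi=1$ in Case F and $\chi=0$ in Case P.*

*Proof.* See Appendix A. ∎

### 3.2 The Particle System

We associate with CAV $i$ a particle of mass $m_i$, position $p_i$, and speed $v_i$. The particles form *blocks* of consecutive indices, initially singletons. A block $B$ moves along $\bar f_B(s)$, and adjacent blocks merge permanently when they meet.

If several blocks meet at one point, their speeds increase strictly from front to rear. We then merge them one at a time, starting at the front. Every merge thus joins a front block $B$ and a rear block $B'$ with closing speed $\Delta=\bar v_{B'}-\bar v_B>0$. The speed vector jumps by
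$$\xi=\Delta\,\frac{m_{B'}\mathbf 1_B-m_B\mathbf 1_{B'}}{m_B+m_{B'}},\qquad\text{so that}\qquad \xi\cdot a=\frac{\Delta\,m_Bm_{B'}}{m_B+m_{B'}}(\bar a_B-\bar a_{B'}).\tag{11}$$
In particular, $\xi\cdot a\ge0$ if $a$ is ordered, and $\xi\cdot a=0$ if $a$ is constant on $B\cup B'$.

Let $Y(s)$, $0\le s\le T/3$, be the resulting motion. It is ordered, and its speeds lie in $[v_{\min},v_{\max}]$. The blocks that remain after all merges at times $s<T/3$ are the *clusters*. They do not depend on $q$.

We call the schedule **compatible** if $q$ is constant on each cluster. This means that the members of a cluster end at minimum safe spacing. A schedule that forms the whole lane into one tight platoon is always compatible.

To include the speed bounds, define the lines
$$\ell_i^-(s)=q_i-v_{\max}(T-s),\qquad \ell_i^+(s)=q_i-v_{\min}(T-s),$$
omitting a line if its bound is infinite. Every admissible plan satisfies $\ell_i^-\le x_i\le\ell_i^+$. Set
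$$X_i(s)=\min\big\{\ell_i^+(s),\,\max\{\ell_i^-(s),Y_i(s)\}\big\}.\tag{12}$$
The functions $Y_i-\ell_i^-$ and $\ell_i^+-Y_i$ are initially positive and nonincreasing. Hence $X_i$ follows $Y_i$ until it first meets a line, and follows that line afterwards.

**Lemma 4.** *For compatible $q$, the speed jumps of $X$ in $(0,T/3)$ decompose into at most $N$ vectors of the following types:*

*(a) a vector (11), for a merge strictly between the lines;*

*(b) $(v_{\max}-\bar v_B)\mathbf 1_B$ or $(v_{\min}-\bar v_B)\mathbf 1_B$, when a block $B$ first reaches $\ell^-$ or $\ell^+$, respectively.*

*Proof.* Members of a cluster share their lines. A merge strictly between the lines is unaffected by (12). A block arriving at a line takes the speed of that line, whether or not it merges at the same instant. In (b) we use the block just before arrival. Later merges do not affect its members' coordinates in $X$. Each listed event reduces by one the number of blocks strictly between the lines, so there are at most $N$ events. ∎

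## 4 Analytical Solution of the Constrained Optimal Control Problem

We denote by $x^q$ the smoothing (5) of the motion $X$ in (12).

### 4.1 Exact Solution

**Theorem 1.** *Under Assumptions 1–3, $x^q$ is admissible, whether or not $q$ is compatible.*

*Proof.* Since $Y$, $\ell^-$, and $\ell^+$ are ordered, so is $X$. By (7), Lemma 1(i) applies to $x_i^q-x_{i+1}^q$ and gives
$$x_i^q(t)-x_{i+1}^q(t)\ge(t/T)^2(q_i-q_{i+1})\ge0.\tag{13}$$

Suppose that $v_{\max}$ is finite, and let $g=x_i^q-\ell_i^-$. Then $g(T)=0$. We have $\ddot g(T)=0$ in Case F, and $\dot g(T)=0$ in Case P by Assumption 3. The function $Rg(t)=(X_i-\ell_i^-)(t/3)$ is nonnegative and nonincreasing. Lemma 1(iii) gives $\dot x_i^q\le v_{\max}$. For the lower bound, take $g=\ell_i^+-x_i^q$. ∎

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) If $q$ is compatible, then $x^q$ is the unique solution of (3), and $J^*(q)=J^0(q)+D(X)$. The whole lane has at most $N$ junction times, each equal to three times the time of an event in Lemma 4. The solution is computable in $O(N\log N)$ arithmetic operations and comparisons.*

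*(ii) Without speed bounds, $x^q$ is optimal only if $q$ is compatible.*

*Proof.* (i) Write $x=x^q$, and let $y$ be admissible. We show that each term of the sum in (8) is nonnegative, using the decomposition of Lemma 4.

For an event of type (a) and $i,j\in B\cup B'$, we have $q_i=q_j$ and $X_i=X_j$ on $[s_k,T/3]$. Lemma 1(ii) gives $x_i=x_j$ on $[\tau_k,T]$. Thus $\xi_k\cdot x(\tau_k)=0$, while $\xi_k\cdot y(\tau_k)\ge0$ by (11).

For an event of type (b) on $\ell^-$, Lemma 1(ii) gives $x_i=\ell_i^-$ on $[\tau_k,T]$ for $i\in B$. Hence $y_i(\tau_k)\ge x_i(\tau_k)$ for these $i$, and the entries of $\xi_k$ are nonnegative. On $\ell^+$, both signs are reversed.

It follows that $J(y)\ge J(x)+\frac12\|\ddot y-\ddot x\|^2$, which proves optimality and uniqueness. Lemma 3 gives the value.

For the computation, keep the meeting times of adjacent blocks in a priority queue. Each of the at most $N-1$ merges requires a bounded number of updates. Then test each of the at most $2N-1$ blocks against its two lines.

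The members of a block formed at time $s$ share their trajectory from $3s$ onward, so only $O(N)$ cubic pieces need be stored. Each last piece is determined by (7) and its two conditions at $T$. Across $\tau_k$, the earlier piece of $x_i$ equals the later one plus $s_k\xi_{k,i}(1-t/\tau_k)^3$. One backward pass therefore gives all the pieces.

(ii) Suppose that $i$ and $i+1$ lie in one cluster and $q_i>q_{i+1}$. By (13) and $p_i>p_{i+1}$, their gap is positive on $[0,T]$. We may therefore add any small smooth function with compact support in $(0,T)$ to all of $x_1^q,\dots,x_i^q$. Optimality would force $u\cdot\mathbf 1_{\{1,\dots,i\}}$ to be affine in $t$.

Up to an affine term, this function is $\sum_k(\xi_k\cdot\mathbf 1_{\{1,\dots,i\}})\psi_{\tau_k}$. By (11), all the coefficients are nonnegative, and the one for the merge joining $i$ to $i+1$ is positive. The function therefore has a kink in $(0,T)$, a contradiction. ∎

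**Remark 1.** In part (i), CAVs whose particles merge strictly between the lines at time $s$ join at time $3s$ with equal speeds and accelerations, and stay together until $T$. For $N=1$, an event of type (b) gives (1).

### 4.2 Arbitrary Schedules

**Theorem 3.** *Under Assumptions 1–3, every schedule satisfies $J(x^q)\le2J^*(q)$. If $X=Y$, in particular if there are no speed bounds, then $J(x^q)\le\frac43J^*(q)$.*

*Proof.* Let $\zeta$ be the function in (5) for the motion $Y$. Let $z$ have initial state $(p,v)$ and control $\zeta$. As in Lemma 2, $Rz(t)=Y(t/3)$.

If $i$ and $j$ take part in merge $k$, then $R(z_i-z_j)=0$ on $[\tau_k,T]$. Near $T$, the function $z_i-z_j$ is affine and is annihilated by $R$, so it vanishes there. Lemma 1(ii) gives $z_i(\tau_k)=z_j(\tau_k)$. Consequently, every admissible $y$ satisfies
$$\langle\zeta,\ddot y-\zeta\rangle=\sum_k\frac2{\tau_k^2}\,\xi_k\cdot y(\tau_k)\ge0.\tag{14}$$

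Write $\zeta_1=\Pi\zeta$, $\zeta_2=\Pi^\perp\zeta$, and $\ddot y=u^0+r$, where $\Pi r=0$. By (14) and $ab\le a^2+b^2/4$,
$$\|\zeta_1\|^2+\|\zeta_2\|^2\le\langle u^0,\zeta_1\rangle+\langle r,\zeta_2\rangle\le\|\zeta_1\|^2+\tfrac14\|u^0\|^2+\|r\|^2+\tfrac14\|\zeta_2\|^2.$$
Rearranging gives
$$\|u^0\|^2+\|\zeta_2\|^2\le\tfrac43\big(\|u^0\|^2+\|r\|^2\big).$$
When $X=Y$, this is $J(x^q)\le\frac43J(y)$.

In general, let $\hat X_i$ be defined by (12) with $f_i$ in place of $Y_i$. The point $X_i(s)$ lies between $Y_i(s)$ and $\hat X_i(s)$, so
$$(X_i-f_i)^2\le(\hat X_i-f_i)^2+(Y_i-f_i)^2.$$
Lemma 3 yields $J(x^q)\le J^0(q)+D(\hat X)+D(Y)$. By Theorem 2 with $N=1$, the first two terms sum to the optimal cost without rear-end constraints, which is at most $J(y)$. By (14) and the Cauchy–Schwarz inequality, $D(Y)\le\frac12\|\zeta\|^2\le J(y)$. ∎

### 4.3 Coordination of a Whole Intersection

We now consider any number of lanes in Case P, without speed bounds. We apply the construction lane by lane and concatenate the vectors. Each CAV completes its maneuver upstream of the merging zone and then cruises at $w>0$. Its crossing time is therefore an affine function of $q_i$.

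Lateral separation, deadlines, and the permitted crossing orders define a set $\mathcal Q$ of schedules, each ordered within every lane. This set need not be convex. Let $G:\mathcal Q\to[0,\infty)$ be a scheduling cost, such as total travel time. The joint problem is
$$\min\{J(x)+G(q):\ q\in\mathcal Q,\ x\text{ admissible for }q\}.\tag{15}$$
Let $\bar q$ be obtained by replacing $q$ with its weighted mean on each cluster.

**Theorem 4.** *Consider (15) under Assumptions 1 and 2, in Case P without speed bounds.*

*(i) If $q^\circ$ minimizes $J^0+G$ over $\mathcal Q$, then $(x^{q^\circ},q^\circ)$ is within a factor $4/3$ of the optimum.*

*(ii) Suppose that $\bar q\in\mathcal Q$ and $G(\bar q)\le G(q)$ for every $q\in\mathcal Q$. If $q^\circ$ minimizes $J^0+G$ over the compatible members of $\mathcal Q$, then $(x^{q^\circ},q^\circ)$ is optimal.*

*Proof.* We have $J(x^q)=J^0(q)+D(Y)$, and $D(Y)$ does not depend on $q$. In (i), every $q\in\mathcal Q$ therefore satisfies
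$$J(x^{q^\circ})+G(q^\circ)\le J(x^q)+G(q)\le\tfrac43\big(J^*(q)+G(q)\big).$$

For (ii), let $y$ be admissible for $q$, and put $x=x^{\bar q}$. The members of a cluster have the same control near $T$, where $\zeta=0$. Hence the affine function $u-\zeta$ is the same for all of them. Moreover, $y-x$ has zero terminal speed, and its terminal position has zero mean on each cluster. Thus (9), and with it (8), still holds.

The proof of Theorem 2(i) now gives $J(y)\ge J(x^{\bar q})$. It follows that
$$J(y)+G(q)\ge J^0(\bar q)+D(Y)+G(\bar q)\ge J(x^{q^\circ})+G(q^\circ).\qquad∎$$

**Remark 2.** Fix a crossing order in which each cluster is consecutive. Impose an earliest time on the first CAV and minimum time separations between successive CAVs, with only the rear-end requirement inside a cluster. Averaging can only delay the first member of a cluster and advance the last, so it preserves these constraints. It also preserves the $m$-weighted travel time. Part (ii) then applies, and finding $q^\circ$ is a least-squares problem with chain constraints. Part (i) removes the trajectory coupling from the choice of order, but does not solve that combinatorial problem.

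## 5 Control Limits and Sequential Planning

### 5.1 Condition of Constraint Exclusion

Let $H_N=\sum_{j=1}^N1/j$, and define
$$C_N=\tfrac83(H_N-1)+c,\qquad c=\tfrac32\ \text{ in Case F},\qquad c=\tfrac53\ \text{ in Case P}.$$

**Theorem 5.** *Let Assumptions 1–3 hold, with equal weights and a compatible schedule. If some admissible plan has all accelerations in $[-A,A]$, then the optimal control satisfies*
$$|u_i(t)|\le\big(C_N+\tfrac43\big)A\qquad\text{for all }i\text{ and }t.$$
*Without speed bounds, $|u_i(t)|\le C_NA$, and $C_N$ is the best possible constant for every $N$.*

*Proof.* See Appendix B. ∎

Control limits of at least this magnitude therefore leave the solution in Theorem 2 unchanged. No margin independent of $N$ can give the same guarantee.

### 5.2 Cost of Sequential Planning

In *sequential planning*, CAV 1 minimizes its own energy. Each later CAV then minimizes its own energy behind the fixed trajectory of its leader. Let $J^{\rm seq}$ be the total cost.

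**Theorem 6.** *Let Assumptions 1 and 2 hold, with equal weights, $q_1=\dots=q_N$, and no speed bounds. In either terminal case, $J^{\rm seq}\le NJ^*(q)$, and the factor $N$ is best possible.*

*Proof.* See Appendix C. ∎

## 6 Numerical Example

Consider Case F with three unit weights and, in SI units,
$$p=(8,4,0),\quad v=(14,18,19),\quad q_i=195,\quad T=10,\quad v_{\min}=0,\quad v_{\max}=20.$$
The lower line is $\ell^-(s)=20s-5$, and the particle system has three events.

| Event | $s_k$ | $\xi_k$ | Junction $\tau_k$ |
|---|---|---|---|
| 1 and 2 merge | 1 | $(2,-2,0)$ | 3 |
| $\{1,2\}$ and 3 merge | 2 | $(1,1,-2)$ | 6 |
| $\{1,2,3\}$ reaches $\ell^-$ | 3 | $(3,3,3)$ | 9 |

The control $\zeta$ already meets the terminal condition, so the optimum is
$$u(t)=\tfrac23\big(1-\tfrac t3\big)_+\xi_1+\tfrac13\big(1-\tfrac t6\big)_+\xi_2+\tfrac29\big(1-\tfrac t9\big)_+\xi_3,$$
with cost $40/9$. The two rear-end constraints become active at 3 s and 6 s, and the platoon reaches the speed limit at 9 s. The peak acceleration is $u_1(0)=7/3$ m/s².

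## 7 Concluding Remarks

On a common horizon and for compatible schedules, the system-wide optimum of (3) is an explicit smoothing of sticky particle motion. The same formula is safe and within a constant factor of optimal for the other schedules allowed by Assumption 2.

The framework has limitations. It does not cover individually chosen planning intervals, active control limits, or, in Case P, an active speed limit different from the terminal speed. For incompatible schedules we have an approximation only, and we do not claim that the constants $2$ and $4/3$ are sharp. These cases remain for future work.

## Appendix

### A Proof of Lemma 3

The two terms of $u$ in (5) are orthogonal, so the cost is $J^0(q)+\frac12\|\Pi^\perp\zeta\|^2$. Let $x^0$ be the trajectory with control $u^0$, and put $g=x_i-x_i^0$. Then $g(0)=\dot g(0)=g(T)=0$ and $Rg(t)=(Z_i-f_i)(t/3)$. Direct expansion gives
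$$\ddot g^2=\frac{36(Rg)^2}{t^4}+\frac d{dt}\Big(\frac{12g^2}{t^3}-\frac{12g\dot g}{t^2}+\frac{4\dot g^2}t\Big).$$
The expression in parentheses tends to zero at $0$ and equals $4\dot g(T)^2/T$ at $T$.

In Case P, $\dot g(T)=0$. In Case F, $\ddot g(T)=0$, so $\dot g(T)=-3Rg(T)/(2T)$. Integrate, substitute $t=3s$, multiply by $m_i/2$, and sum over $i$ to obtain (10). ∎

### B Proof of Theorem 5

*Upper bound.* Let $y$ be the given admissible plan, so that $u^0=\Pi\ddot y$. In Case F,
$$\Pi a(t)=\frac{3(T-t)}{T^3}\int_0^T(T-s)a(s)\,ds.$$
In Case P, $\Pi a$ is affine, $\Pi a(0)=T^{-2}\int_0^T(4T-6s)a(s)\,ds$, and a symmetric formula holds at $T$. In both cases, it follows that $|u_i^0|\le cA$.

Put $\theta=\tau/T$. By (6), the piecewise affine function $\tau\,\Pi^\perp\psi_\tau$ has the following values.

| | $t=0$ | $t=\tau$ | $t=T$ |
|---|---|---|---|
| Case F | $(1-\theta)(2-\theta)$ | $-\theta(1-\theta)(3-\theta)$ | $0$ |
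| Case P | $2(1-\theta)^2$ | $-4\theta(1-\theta)^2$ | $2\theta(1-\theta)$ |

All lie in $[-2,2]$. Hence
$$|u_i(t)|\le cA+\sum_k\frac{2|\xi_{k,i}|}{3s_k}.\tag{16}$$

For a merge at time $s$, we have $\bar f_B(t)-\bar f_{B'}(t)=\Delta(s-t)$. Therefore
$$0\le\bar y_B(t)-\bar y_{B'}(t)\le\Delta(s-t)+At^2.$$
Taking $t=2s<T$ gives $\Delta\le4As$. Let $1=n_0<n_1<\dots<n_r\le N$ be the successive sizes of the block containing $i$. By (11), the merges contribute to (16) at most
$$\frac{8A}3\sum_{j=1}^r\frac{n_j-n_{j-1}}{n_j}\le\frac{8A}3(H_N-1).$$

CAV $i$ takes part in at most one event of type (b). If it occurs on $\ell^-$ at time $s$, put $\Delta=v_{\max}-\bar v_B$. Then
$$0\le\bar y_B(t)-\ell_i^-(t)\le\Delta(s-t)+At^2/2.$$
Taking $t=2s$ gives $\Delta\le2As$, so this event contributes at most $4A/3$. The case of $\ell^+$ is symmetric.

*Sharpness.* Take $T=A=1$, and let $y_1(0)=\dot y_1(0)=0$. Set $\ddot y_1=1$ in Case F and $\ddot y_1=\operatorname{sign}(2/3-t)$ in Case P. For small $\varepsilon>0$, put
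$$t_k=\varepsilon^{N-k},\qquad y_{k+1}(t)=y_1(t)-(t_k-t)_+^2,\qquad k=1,\dots,N-1.$$
This plan is ordered, has accelerations in $[-1,1]$, and ends in a common state. Use its boundary values as the data of (3). The schedule is compatible, $u_1^0(0)=c$, $p_{k+1}=-t_k^2$, and $v_{k+1}=2t_k$.

The block $\{1,\dots,k\}$ has mean initial position $O(\varepsilon^2t_k^2)$ and mean speed $O(\varepsilon t_k)$. Its line meets that of particle $k+1$ with
$$s_k=\tfrac12t_k(1+O(\varepsilon)),\qquad\Delta_k=2t_k(1+O(\varepsilon)).$$
The free lines of particles $k+1$ and $k+2$ meet only at $(t_k+t_{k+1})/2>s_k$. By induction, the front block therefore absorbs the particles one at a time, and $\xi_{k,1}=\Delta_k/(k+1)$.

The table gives $\tau\,\Pi^\perp\psi_\tau(0)\to2$ as $\tau\to0$. Thus, as $\varepsilon\to0$,
$$u_1(0)\to c+\frac83\sum_{k=1}^{N-1}\frac1{k+1}=C_N.\qquad∎$$

### C Proof of Theorem 6

Take $m_i=1$. We first show that the sequential plan is the smoothing $x$ of $Z_i=\min_{j\le i}f_j$. This is clear for $i=1$.

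For $i>1$, the function $Z_{i-1}-f_i$ is concave and initially positive. Thus $Z_i$ follows $f_i$ until it meets $Z_{i-1}$, and follows $Z_{i-1}$ afterwards. All its speed jumps are negative and occur at or after that meeting. Lemma 1 gives $x_i\le x_{i-1}$, with equality at each corresponding $\tau_k$. Identity (8), applied to CAV $i$ alone, shows that $x_i$ is its unique optimal trajectory behind $x_{i-1}$.

Fix $s$, and write $e=Y(s)-f(s)$. Let $j(i)$ be the smallest minimizer of $f_j(s)$ over $j\le i$. Since $Y(s)$ is ordered,
$$0\le f_i(s)-Z_i(s)\le e_{j(i)}-e_i.$$
Each nonempty set $B=\{i:j(i)=j\}$ contains $j$, so
$$\sum_{i\in B}(e_j-e_i)^2\le\sum_{\substack{a,b\in B\\a<b}}(e_a-e_b)^2\le N\sum_{i\in B}e_i^2.$$
Summing over these sets gives $|Z-f|^2\le N|Y-f|^2$. Lemma 3 and Theorem 2 yield $J^{\rm seq}\le J^0(q)+ND(Y)\le NJ^*(q)$.

For sharpness, let $N\ge2$. Work in a uniformly moving frame, and take $p_1=1$ and $v_1=0$. For $i\ge2$, take $p_i=-(i-2)\varepsilon$ and $v_i=1$. Let $q=0$, and let $w=0$ in Case P. As $\varepsilon\to0$, all merge times tend to $1$, and uniformly on $[0,T/3]$,
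$$|Z-f|^2\to(N-1)(s-1)_+^2,\qquad|Y-f|^2\to\frac{N-1}N(s-1)_+^2.$$
Both quantities vanish for $s\le1$. Now let $T\to\infty$. Then $J^0(q)\to0$, while (10) shows that $D(Z)$ and $D(Y)$ have positive limits with ratio $N$. ∎
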